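# Robust Multi-loop PI Control of Unknown Compartmental Networks: A Characterization of the Relay Integrator and Application to Temperature Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust PI passivity-based controller of Aranovskiy, Ortega and Cisneros requires the shape of the storage function in the actuated coordinates. We ask what a PI should integrate when this shape is *unknown*. The plants are nonlinear compartmental networks with one steady state for each constant load, measured where they are actuated, with no bounds on parameters or inputs. Our main result concerns decentralized PIs with at least two loops and sign-preserving error functions, where the integrands may have jumps. Such a PI globally stabilizes all these plants *if and only if* every loop integrates a positive multiple of the same relay function, for instance the sign of its error. Every other such PI has a periodic orbit on some smooth port-Hamiltonian network. Coupling the loops does not help if the controller is $C^1$ with nonsingular integral gain. The relay PI regulates thermal networks with both radiation and conduction. In contrast, for two loops with different set-points and any positive gains, the linear PI and the fourth-power PI each oscillate on some four-zone process.

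## I. INTRODUCTION

Furnaces, tank systems and RC circuits store a conserved quantity in compartments, which exchange it according to nonlinear and poorly known laws. They are usually regulated with one proportional-integral (PI) loop per actuator. For linear networks, with sensors placed at the actuators, this is safe for all positive gains. One would like the same guarantee for nonlinear networks.

Aranovskiy, Ortega and Cisneros [1] obtained such a guarantee for plants whose storage function depends on the actuated coordinates through a sum $\sum d_i\phi_i(x_i)$. Their PI passivity-based controller (PI-PBC) integrates $\phi_i'(x_i)-\phi_i'(x_i^*)$. The weights $d_i$ may be unknown, but the functions $\phi_i$ must be known. In their thermal application the controller integrates the error in the fourth power of the temperature, and conduction is neglected.

This suggests a question: *is there something a PI can integrate that works whatever the functions $\phi_i$ are?* We answer it for plants with the following properties.

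- **A1.** Raising the state of one compartment does not reduce the net flow into any other.
- **A2.** The stored quantity is conserved, apart from constant loads and losses that do not decrease with the state.
- **A3.** Every constant load produces exactly one steady state.
- **A4.** Each input acts on one compartment, and only these compartments are measured.

We call a PI *universal* if it globally stabilizes every such plant. For two or more loops we prove the following.

- **C1.** Among decentralized PIs with sign-preserving error functions (Assumption 3), the universal ones are exactly those that integrate a common relay function. The gains are arbitrary and the control signal is continuous.
- **C2.** No $C^1$ PI with nonsingular integral gain is universal, even if it is centralized.
- **C3.** The failure occurs with the ordinary laws of heat transfer. For two loops with different set-points, every tuning of the thermal controller of [1] has a periodic orbit on some process with radiation and conduction.

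The reason is as follows. On a very large compartment a PI loop is almost a lossless oscillator. A weak nonlinear link between two such oscillators can feed energy to *both*, unless their waveforms are proportional. Only a common relay forces proportional waveforms for all storage laws.

Earlier global results use more information about the plant. Passivity-based designs [1]–[4] need a known passive output. The unconditional stability test of [5] concerns linear plants, and low-gain results such as [6] impose a plant-dependent gain bound. Agner and Rantzer [7] allow an unknown nonlinear coupling with properties like A1 and A2, but it is static and the gains obey a tuning rule. Zhao [8] determines exact PI gain regions for fully actuated plants with a known Lipschitz bound. We are not aware of an earlier characterization of the admissible integrands, or of the obstructions C2 and C3.

The sufficiency half of C1 combines known ideas. These are the $\ell_1$ contraction of compartmental systems [9], [10], Kruzhkov entropies adapted to a family of steady states [11], and the relay integrator of the super-twisting algorithm [12], which has been applied to the heat equation in [13]. The main novelty is the necessity half and its consequences.

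Section II states the problem, Section III contains the lemmata and Section IV the main result. Section V treats single loops and coupled controllers, and Section VI thermal processes. Section VII concludes.

**Notations.** We write $f^*:=f(x^*)$ and $\tilde f(x):=f(x)-f^*$, and $\mathbf 1$ is a vector of ones. Vector inequalities are entrywise. A matrix is *Metzler* if its off-diagonal entries are nonnegative. If $\varphi:\mathbb R\to\mathbb R$ has one-sided limits at $s$, then $[\varphi](s)$ is the closed interval between them. A *characteristic* is a smooth bijection of $\mathbb R$ that has positive derivative and fixes $0$.

## II. PROBLEM FORMULATION

### A. Assumptions on the open-loop plant

The plant is

$$\dot x=f(x)+Gu,\qquad G=\begin{bmatrix}I_m\\ 0\end{bmatrix},\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $n>m$. Both $f$ and $n$ are unknown. Only $x_a:=\mathrm{col}(x_1,\dots,x_m)$ is measured.

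**Assumption 1.** The mapping $f$ is $C^1$ and satisfies the following.

(i) The Jacobian $\partial f/\partial x$ is Metzler everywhere.

(ii) There is a constant vector $c>0$ with $c^\top \partial f/\partial x\le0$ everywhere.

(iii) $f$ is a bijection of $\mathbb R^n$.

**Assumption 2.** The desired state $x^*$ is assignable: $f^*+Gu^*=0$ for some unknown $u^*$.

### B. Universal PI control problem

With $e:=x_a-x_a^*$, the controller is

$$\dot z=-\psi(e),\qquad u=-p(e)+z.\tag{2}$$

**Assumption 3.** The controller is decentralized, that is, $\psi(e)=\mathrm{col}(\psi_i(e_i))$ and $p(e)=\mathrm{col}(p_i(e_i))$. Moreover:

(i) $p_i$ is continuous and $sp_i(s)>0$ for $s\neq0$.

(ii) $\psi_i$ has finite one-sided limits everywhere, $\psi_i(s)\in[\psi_i](s)$, and $s\xi>0$ whenever $s\ne0$ and $\xi\in[\psi_i](s)$.

Solutions are understood in the sense of Filippov, so $\dot z_i\in-[\psi_i](e_i)$ almost everywhere.

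The controller (2) is **universal** if $(x,z)=(x^*,u^*)$ is globally asymptotically stable for every plant satisfying Assumptions 1 and 2. The problem is to find all universal controllers.

### C. Discussion

**R1.** A known invertible input block, as in [1], is reduced to $I_m$ by a change of input. The PI-PBC of [1] with strictly convex $\phi_i$ then satisfies Assumption 3. So do linear, saturated and fractional-power error functions. The $\psi_i$ need not be monotone.

**R2.** Assumption 1 is invariant under translations of $x$ and under adding a constant to $f$. A counterexample with $x^*=0$ and $u^*=0$ therefore gives one for any $x_a^*$ and $u^*$.

**R3.** Let $\varphi$ have finite one-sided limits everywhere and let $v(t)$ be absolutely continuous. Then $\frac{d}{dt}\int_0^{v}\varphi=\xi\dot v$ almost everywhere, for *any* choice $\xi(t)\in[\varphi](v(t))$. Indeed, $\varphi$ has countably many jumps, and $\dot v=0$ almost everywhere on each level set of $v$.

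**R4.** We use two classical results.

- *Convergence theorem* [14, §7]. Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, and let $\mathbb B$ be the unit ball. Suppose absolutely continuous functions $v_k$ converge uniformly and satisfy $\dot v_k\in\mathrm{co}\,\mathcal F(v_k+\eta_k\mathbb B)+\eta_k\mathbb B$ with $\eta_k\to0$. Then their limit solves $\dot v\in\mathcal F(v)$.
- *Poincaré–Miranda theorem* [15]. A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is nonnegative on one face normal to the $j$th axis and nonpositive on the opposite face.

## III. PRELIMINARY LEMMATA

### A. A family of storage functions

Let $\Sigma$ be the set of nondecreasing functions $\sigma:\mathbb R\to\mathbb R$ with $s\sigma(s)>0$ for $s\neq0$.

**Lemma 1.** Under Assumptions 1 and 2 there are increasing homeomorphisms $\ell_1,\dots,\ell_n$ of $\mathbb R$, with $\ell_i(x_i^*)=0$, such that

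$$\sum_{i=1}^n c_i\xi_i\tilde f_i(x)\le0\tag{3}$$

for all $x$, all $\sigma\in\Sigma$ and all $\xi_i\in[\sigma](\ell_i(x_i))$. Furthermore,

$$\sum_{i=1}^n c_i\ell_i(x_i)\tilde f_i(x)\le-\frac12\sum_{i=1}^n c_i\ell_i(x_i)^2.\tag{4}$$

*Proof.* Suppose $x_i\ge y_i$ for $i\in S$ and $x_i\le y_i$ for $i\notin S$. Write $f(x)-f(y)=J(x-y)$, where $J$ is the mean Jacobian on the segment. The number $\sum_{i\in S}c_iJ_{ij}$ is nonpositive for $j\in S$ and nonnegative for $j\notin S$. Hence

$$\sum_{i\in S}c_i[f_i(x)-f_i(y)]\le0.\tag{5}$$

Define $\bar x(\mu):=f^{-1}(f^*-\mu\mathbf 1)$, which is continuous by invariance of domain. For $\mu<\mu'$, inequality (5) with $S=\{i:\bar x_i(\mu)\ge\bar x_i(\mu')\}$ gives $(\mu'-\mu)\sum_{i\in S}c_i\le0$. So $S$ is empty and each $\bar x_i$ is strictly increasing. For $\mu>0$, Assumption 1(i) gives

$$f_i^*-\mu\ge f_i(x_1^*,\dots,\bar x_i(\mu),\dots,x_n^*).$$

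Thus $\bar x_i(\mu)\to\infty$ as $\mu\to\infty$, and similarly at $-\infty$. Set $\ell_i:=\bar x_i^{-1}$.

For $r>0$ let $S_r:=\{i:\xi_i>r\}$. If this set is nonempty, put $\mu_r:=\min_{i\in S_r}\ell_i(x_i)\ge0$. Since $\sigma$ is nondecreasing, $\ell_j(x_j)\le\mu_r$ for $j\notin S_r$. So (5) applies with $y=\bar x(\mu_r)$ and yields

$$\sum_{i\in S_r}c_i\tilde f_i(x)\le-\mu_r\sum_{i\in S_r}c_i.$$

Integration over $r>0$ shows that the terms of (3) with $\xi_i>0$ have a nonpositive sum. The terms with $\xi_i<0$ are handled symmetrically. When $\sigma$ is the identity we have $\mu_r>r$, and the same integration gives (4). ∎

**Lemma 2.** Let Assumptions 1–3 hold. Suppose there are $\sigma\in\Sigma$ and $k_i>0$ such that

$$\psi_i(s)=k_i\,\sigma(\ell_i(x_i^*+s)),\qquad s\ne0,\quad i=1,\dots,m.\tag{6}$$

Then $(x^*,u^*)$ is globally asymptotically stable.

*Proof.* Let $\tilde z:=z-u^*$ and

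$$U_\sigma(x):=\sum_{i=1}^nc_i\int_{x_i^*}^{x_i}\sigma(\ell_i(s))\,ds,\qquad W:=U_\sigma(x)+\sum_{i=1}^m\frac{c_i\tilde z_i^2}{2k_i}.$$

The function $W$ is positive definite and radially unbounded. Apply R3, choosing $\xi_i=-\dot z_i/k_i$ for $i\le m$. By (3),

$$\dot W\le-\sum_{i=1}^mc_i\xi_ip_i(e_i)\le0$$

almost everywhere. This gives stability and boundedness. The last sum is integrable, and it is bounded away from zero whenever $e$ is. Since $e(t)$ is Lipschitz, $e(t)\to0$.

Now use the storage function $U_{\rm id}$ given by the identity. By (4),

$$\dot U_{\rm id}\le-\frac12\sum_{i=1}^nc_i\ell_i(x_i)^2+\sum_{i=1}^mc_i\ell_i(x_i)(u_i-u_i^*).$$

The last sum tends to zero and $x$ is bounded, so $x\to x^*$. Finally, $\dot x$ is uniformly continuous. Barbalat's lemma gives $\dot x\to0$, and hence $z\to u^*$. ∎

### B. Sustained oscillations

In this subsection the $\psi_i$ satisfy Assumption 3(ii), and a prime on a signal denotes $d/d\tau$. For a characteristic $h_i$, consider the lossless loop

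$$q_i'=\zeta_i,\qquad \zeta_i'\in-[\psi_i](h_i(q_i)).\tag{7}$$

By R3 it conserves $\frac12\zeta_i^2+V_i(q_i)$, where $V_i(q):=\int_0^q\psi_i(h_i(s))\,ds$.

If $q_i^-<0<q_i^+$ and $V_i(q_i^-)=V_i(q_i^+)$, the corresponding energy level is a periodic orbit. Solutions on it are unique. Indeed, where $\zeta_i\ne0$ they solve $q_i'=\pm\sqrt{2(V_i(q_i^+)-V_i(q_i))}$, and near $q_i^\pm$ the derivative $\zeta_i'$ is bounded away from zero.

Such an orbit can be obtained with $q_i^+=1$ and with $h_i$ prescribed on $[0,1]$. It suffices to extend $h_i$ so that it stays in $[-2,-1]$ on a long enough interval.

Replacing $h_i(q)$ by $h_i(\omega^2q)$ turns a solution into

$$\big(\omega^{-2}q_i(\omega\tau),\ \omega^{-1}\zeta_i(\omega\tau)\big).\tag{8}$$

We can therefore choose one orbit $(q_i^0,\zeta_i^0)$ per loop, each with least period $2\pi$ and with $q_i^0$ minimal at $\tau=0$. We call this a *synchronous family* and write $y_i^0:=h_i(q_i^0)$. Each $q_i^0$ is even, and each $\zeta_i^0$ is odd and positive on $(0,\pi)$.

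For characteristics $g_1,\dots,g_m$, define

$$M_{ij}:=\int_0^{2\pi}\psi_i(y_i^0)\,g_j(y_j^0)\,d\tau=2\int_0^\pi\zeta_i^0\;d\big[g_j(y_j^0)\big]>0.\tag{9}$$

The second equality is an integration by parts. The number $M_{ij}$ is the energy that an inflow $g_j(y_j^0)$ supplies to oscillator $i$ in one period.

Fix also characteristics $a_i$, weights $w_{ij}=w_{ji}\ge0$ and $\chi\in\{0,1\}$. Consider the plant with state $(e,q)\in\mathbb R^{2m}$ given by

$$\begin{aligned}\dot e_i&=-N^2[a_i(e_i)-a_i(y_i)]+N\varepsilon F_i(e)+u_i,\\ \dot q_i&=a_i(e_i)-a_i(y_i)-\chi N^{-2}q_i,\end{aligned}\tag{10}$$

where

$$y_i:=h_i(\omega_i^2q_i),\qquad F_i(e):=\sum_jw_{ij}[g_j(e_j)-g_i(e_i)]-\lambda_ig_i(e_i).$$

Each actuated compartment is thus tightly attached to a large unmeasured one, and weakly linked to the others.

**Lemma 3.** Suppose that

$$\Pi_i:=\sum_jw_{ij}(M_{ij}-M_{ii})>0,\qquad i=1,\dots,m,\tag{11}$$

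and let $\varrho>0$.

(i) For every continuous $p$ there are positive $N,\varepsilon,\omega_i,\lambda_i$ for which (10), (2) has a nonconstant periodic solution. Along it, $e_i(N\tau)$ and $y_i(N\tau)$ stay within $\varrho$ of $y_i^0(\tau)$.

(ii) There is $\eta>0$, independent of $p$, such that (i) remains true if $\psi$ is replaced by any locally Lipschitz $\hat\psi:\mathbb R^m\to\mathbb R^m$ with $|\hat\psi_i(e)-\psi_i(e_i)|\le\eta$ for $|e|\le1/\eta$.

*Proof.* Decrease $\varrho$ so that no constant is within $\varrho$ of $y_1^0$ at all times. With $\tau=t/N$ and $\zeta=z/N$, the closed loop reads

$$\begin{aligned}(q_i+N^{-2}e_i)'&=\zeta_i+\varepsilon F_i(e)-N^{-1}[p_i(e)+\chi q_i],\\ q_i'&=N[a_i(e_i)-a_i(y_i)]-\chi N^{-1}q_i,\\ \zeta_i'&\in-[\psi_i](e_i).\end{aligned}\tag{12}$$

We work on $I:=[\pi/2,5\pi/2]$, with initial values

$$q_i=\omega_i^{-2}q_i^0(\pi/2),\qquad \zeta_i=\omega_i^{-1}\zeta_i^0(\pi/2)>0.$$

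The symbol $\Delta$ denotes the increment over $I$. We will close the orbit by adjusting $\omega$ and $\lambda$.

*Step 1: the reduced system.* Consider

$$q_i'=\zeta_i+\varepsilon F_i(y),\qquad\zeta_i'\in-[\psi_i](y_i).\tag{13}$$

By R3, the energy $\mathcal E_i:=\frac12\zeta_i^2+\omega_i^{-2}V_i(\omega_i^2q_i)$ satisfies

$$\Delta\mathcal E_i=\varepsilon J_i,\qquad J_i:=-\int_I\zeta_i'F_i(y)\,d\tau.$$

For $\varepsilon=0$ the solution is unique, and $y_i(\tau)=y_i^0(\pi/2+\omega_i(\tau-\pi/2))$. By dominated convergence $J_i$ is then continuous in $(\omega,\lambda)$. At $\omega=\mathbf 1$ it equals $\Pi_i-\lambda_iM_{ii}$. Consider the box

$$\mathcal B:\qquad|\omega_i-1|\le\delta,\qquad\frac{\Pi_i}{2M_{ii}}\le\lambda_i\le\frac{2\Pi_i}{M_{ii}}.$$

For small $\delta>0$ the following hold on $\mathcal B$.

- (S1) $\pm\Delta q_i>0$ on the face $\omega_i=1\pm\delta$.
- (S2) $J_i>0$ on the lower $\lambda_i$-face, and $J_i<0$ on the upper one.
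- (S3) $\zeta_i(5\pi/2)>0$, and $|y_i-y_i^0|<\varrho$ on $I$.

Fix a closed ball $\mathcal D$ in $(q,\zeta)$-space that contains all these solutions in its interior.

Take any solutions of (13) with $\varepsilon\to0$ and parameters in $\mathcal B$, stopped if they reach $\partial\mathcal D$. They are uniformly Lipschitz. Along a subsequence the parameters converge, the solutions converge uniformly, and $\zeta'$ converges weakly. By R4 the limit solves (13) with $\varepsilon=0$, so it does not reach $\partial\mathcal D$. The integrals $J_i$ converge as well.

Consequently, for small $\varepsilon>0$, *every* solution of (13) with parameters in $\mathcal B$ stays in the interior of $\mathcal D$ and satisfies (S1)–(S3). Fix such an $\varepsilon$. From now on we read (S2) with $\Delta\mathcal E_i$ in place of $J_i$.

*Step 2: the full system.* Call a locally Lipschitz $\hat\psi$ an *$\eta$-approximation* if, for $|e|\le1/\eta$, each $\hat\psi_i(e)$ lies within $\eta$ of the convex hull of $\psi_i([e_i-\eta,e_i+\eta])$. Consider (12) with such a $\hat\psi$ and a locally Lipschitz $\hat p$, where

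$$N\ge1/\eta,\qquad|\hat p(e)|\le\eta N\quad\text{for }|e|\le1/\eta.\tag{14}$$

Put $d_i:=e_i-y_i$ and take $|d_i(\pi/2)|\le N^{-1/2}$. As long as $(q,\zeta)\in\mathcal D$ and all $|d_j|\le1$,

$$d_i'=-\big[N^3+N\omega_i^2h_i'(\omega_i^2q_i)\big]\,[a_i(e_i)-a_i(y_i)]+O(N^2),$$

with a constant that is uniform for small $\eta$. At $|d_i|=N^{-1/2}$ the first term opposes $d_i$ and has size at least a fixed multiple of $N^{5/2}$. For small $\eta$, the bounds $|d_i|\le N^{-1/2}$ therefore persist.

By (12), the signals $q_i+N^{-2}e_i$ and $\zeta_i$ are uniformly Lipschitz. As $\eta\to0$, their subsequential limits solve (13), by R4. The argument of Step 1 now gives $\eta>0$ such that all these solutions stay in $\mathcal D$, satisfy (S1)–(S3), and have $|e_i-y_i^0|<\varrho$. Fix this $\eta$.

*Step 3: closing the orbit.* For fixed $\hat\psi,\hat p,N$ as in Step 2, solutions are unique. Hence the map

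$$(\omega,\lambda,d(\pi/2))\longmapsto(\Delta q,\Delta\mathcal E,\Delta d)$$

is continuous on $\mathcal B\times[-N^{-1/2},N^{-1/2}]^m$. The sign conditions of the Poincaré–Miranda theorem follow from (S1), (S2) and the bound on $d_i$. So the map has a zero. There $q$, $e$ and $\zeta_i^2$ return to their initial values, and by (S3) so does $\zeta_i$. The solution is periodic.

*Step 4: removing the smoothing.* Choose $N\ge1/\eta$ with $|p(e)|\le\eta N$ for $|e|\le1+1/\eta$. Fine mollifications of $p$ satisfy (14), and fine mollifications of the $\psi_i$ form $\eta$-approximations. Step 3 gives parameters in $\mathcal B$ and a periodic solution for each of them. Since $N$ is fixed, these solutions are uniformly bounded and uniformly Lipschitz. By R4, a subsequential limit proves (i). The map $\hat\psi$ in (ii) is already an $\eta$-approximation, so the same argument proves (ii). ∎

## IV. THE UNIVERSAL PI CONTROLLERS

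**Proposition 1.** Let $m\ge2$ and let the controller (2) satisfy Assumption 3. It is universal if and only if there are positive constants $k_1,\dots,k_m$ and $\theta$ such that

$$\psi_i(s)=\begin{cases}k_i,&s>0,\\-\theta k_i,&s<0,\end{cases}\qquad i=1,\dots,m.\tag{15}$$

If (15) fails, the closed loop has a nonconstant periodic solution for some port-Hamiltonian plant

$$\dot x=-\mathcal R\nabla H(x)+Gu,\qquad H(x)=\sum_{i=1}^{2m}\phi_i(x_i),\tag{16}$$

that satisfies Assumptions 1 and 2. Here $\mathcal R$ is constant, symmetric and positive definite, and the $\phi_i$ are smooth with $\phi_i''>0$.

*Proof.* Suppose (15) holds. Let $\sigma$ equal $1$ on the positive half-line, $-\theta$ on the negative one, and $0$ at the origin. For every plant, $\ell_i(x_i^*+s)$ has the sign of $s$. So (6) holds, and Lemma 2 proves universality.

Suppose now that (15) fails.

*Step 1: two different waveforms.* We claim that, after relabelling the loops, some synchronous family has $\zeta_1^0/\zeta_2^0$ nonconstant on $(0,\pi)$.

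Associate with an orbit of (7) the profile $\Lambda_i(s):=\psi_i(h_i(sq_i^+))$. The rescaling (8) does not change it. If $\zeta_1^0=\kappa\zeta_2^0$, then $\psi_1(y_1^0)=\kappa\psi_2(y_2^0)$ almost everywhere. So $q_1^0$ and $q_2^0$ change sign at the same instant, which gives $q_1^0=\kappa q_2^0$. It follows that

$$\Lambda_1=\kappa\Lambda_2\quad\text{at all common continuity points in }(q_1^-/q_1^+,\,1).\tag{17}$$

It suffices to violate (17). There are two cases.

In the first case some integrand is nonconstant on an open half-line. By symmetry, assume this is $\psi_1$ on $(0,\infty)$. It has continuity points $0<s_1<s_2$ with $\psi_1(s_1)\ne\psi_1(s_2)$. Before rescaling, take $q_1^+=q_2^+=1$, $h_1(1/3)=s_1$ and $h_1(2/3)=s_2$. Let $h_2(1/3)$ and $h_2(2/3)$ be continuity points of $\psi_2$ so close together that

$$\frac{\Lambda_2(2/3)}{\Lambda_2(1/3)}\ne\frac{\psi_1(s_2)}{\psi_1(s_1)}.$$

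Then (17) fails.

In the second case every integrand is constant on each open half-line. Since (15) fails, the ratio of the two values differs for two of the loops. Then (17) fails for any choice of orbits. This proves the claim.

*Step 2: a link that feeds both loops.* By Step 1 there are $\tau_1,\tau_2\in(0,\pi)$ and $\gamma>0$ with

$$\frac{\zeta_1^0(\tau_1)}{\zeta_1^0(\tau_2)}<\gamma<\frac{\zeta_2^0(\tau_1)}{\zeta_2^0(\tau_2)}.$$

On the range of $y_1^0$, let $g_1'$ approximate a unit point mass at $y_1^0(\tau_1)$. On the range of $y_2^0$, let $g_2'$ approximate a point mass $\gamma$ at $y_2^0(\tau_2)$. By (9), $M_{i1}$ and $M_{i2}$ are then arbitrarily close to $2\zeta_i^0(\tau_1)$ and $2\gamma\zeta_i^0(\tau_2)$. So the characteristics $g_1,g_2$ can be chosen with

$$M_{12}>M_{11},\qquad M_{21}>M_{22}.\tag{18}$$

For $j\ge3$, take $g_j$ linear with a slope so small that $M_{j1}>M_{jj}$. Set $w_{12}=1$ and $w_{1j}=w$ for $j\ge3$, with no other links. For small $w>0$, condition (11) holds.

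*Step 3: the plant.* Apply Lemma 3(i) with $a_i=g_i$ and $\chi=0$. In the coordinates $x=(e,N^2q)$, the plant (10) has the form (16), and the entries of $\nabla H$ are $g_i(e_i)$ and $g_i(y_i)$.

The matrix $\mathcal R$ is the Laplacian of a connected weighted graph plus a nonzero nonnegative diagonal matrix. So it is positive definite, $-\mathcal R$ is Metzler, and $\mathbf 1^\top\mathcal R\ge0$. Since $\nabla H$ is a bijection, Assumption 1 holds with $c=\mathbf 1$. Assumption 2 holds with $x^*=0$ and $u^*=0$. ∎

The plants (16) belong to the port-Hamiltonian class treated in [1]. The PI-PBC built from the correct $\phi_i$ stabilizes them for all gains, so the oscillation is caused by not knowing these functions.

The simplest universal controller is

$$\dot z_i=-k_{Ii}\,\mathrm{sign}(e_i),\qquad u_i=-k_{Pi}e_i+z_i,\tag{19}$$

with arbitrary positive gains.

## V. ADDITIONAL REMARKS ON UNIVERSALITY

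### A. Two loops are needed

Let $m=1$, let Assumption 3 hold, and let $\psi_1$ be nondecreasing. Then (6) holds for every plant, with $k_1=1$ and $\sigma(\mu):=\psi_1(\ell_1^{-1}(\mu)-x_1^*)$. So the controller is universal, and the hypothesis $m\ge2$ in Proposition 1 cannot be dropped. For first-order plants, passivity with respect to every increasing output was observed in [16].

### B. Coupled controllers

The next result covers, in particular, every linear multivariable PI with nonsingular integral gain.

**Proposition 2.** Let $m\ge2$. Let $\psi,p:\mathbb R^m\to\mathbb R^m$ be $C^1$ and vanish at $0$, with $K:=\frac{\partial\psi}{\partial e}(0)$ nonsingular. Then (2) is not universal.

*Proof.* Suppose first that $K$ is diagonal with positive diagonal entries. The integrands $K_{ii}s$ violate (15), so the proof of Proposition 1 supplies data satisfying (11) for them. For small $r>0$, Lemma 3(ii) applies to $\hat\psi(e)=\psi(re)/r$ with proportional term $p(re)/r$. It gives a plant $\hat f$ with a nonconstant periodic solution. Multiplied by $r$, this is a periodic solution of (1), (2) for the plant $f(x)=r\hat f(x/r)$.

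Otherwise there are indices $i\ne j$ with $K_{ii}<0$ or $K_{ji}\neq0$. Take $\nu\in(0,1)$, $\Omega>0$ and an integer $k\ge1$. Put $b_i=1$ and $b_l=N^2$ for $l\ne i$, and consider the linear plant

$$\begin{aligned}\dot e_l&=-N^2(e_l-q_l)-b_le_l+\delta_{li}\tfrac{\Omega}{N}v_k+u_l,&\dot q_l&=e_l-q_l,\\ \dot v_1&=\nu N^2e_j-\tfrac\Omega Nv_1,&\dot v_r&=\tfrac\Omega N(v_{r-1}-v_r),\end{aligned}$$

where $l=1,\dots,m$, $r=2,\dots,k$, and $\delta_{li}$ is the Kronecker symbol. A fraction $\nu$ of the loss of compartment $j$ reaches compartment $i$ through a chain.

Assumption 1 holds, with weight $N^2$ on the $q_l$ and weight $1$ elsewhere. The plant matrix is nonsingular because every compartment has a path to a loss.

Seek closed-loop solutions proportional to $\exp(st/N)$ with $\operatorname{Re}s>0$. Eliminate $q$, $v$ and $z$ from the linearization and multiply by $s/N$. With $K_P:=\frac{\partial p}{\partial e}(0)$, this gives

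$$\Big[\frac{s^2}{N^2}+\frac{s^2}{1+s/N}+\frac{b_ls}N\Big]e_l+\Big(\frac sNK_Pe+Ke\Big)_l-\frac{\delta_{li}\,\nu Ns}{(1+s/\Omega)^{k}}\,e_j=0.$$

Divide the columns $l\ne i$ of this system by $Ns$. As $N\to\infty$, its determinant converges locally uniformly in $\operatorname{Re}s>0$ to

$$D(s)=s^2+K_{ii}+\nu K_{ji}(1+s/\Omega)^{-k}.$$

We can always give $D$ a zero with positive real part.

- If $K_{ii}<0$, take $\nu$ small. There is a zero near $\sqrt{-K_{ii}}$.
- If $K_{ii}=0$, take $k=\Omega=1$. By Routh's criterion, $s^3+s^2+\nu K_{ji}$ has such a zero.
- If $K_{ii}>0$, take $\Omega=\sqrt{K_{ii}}$. At $\nu=0$, the zero $s=\mathrm i\Omega$ has $ds/d\nu=K_{ji}/(4\Omega)$ for $k=2$, and $ds/d\nu=-K_{ji}/(16\Omega)$ for $k=6$. One of these is positive. Take that $k$ and a small $\nu$.

By Hurwitz's theorem the zero persists for large $N$. The equilibrium is then unstable. ∎

### C. The oscillations are invisible to linearization

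Suppose the $\psi_i$ and $p_i$ of a decentralized PI are $C^1$ with positive slopes at zero. For the plants in Proposition 1, and in Proposition 3 below, the Jacobian at $x^*$ is Metzler and Hurwitz. It is therefore diagonally stable [17], and the result of [1] applies to the linearized loop. So the periodic orbit coexists with a locally exponentially stable equilibrium.

## VI. APPLICATION TO TEMPERATURE REGULATION

### A. System description

The thermal model of [1] is

$$\dot T=A_1\Psi(T)+A_2T+E+Gu.\tag{20}$$

Here $A_1$ describes radiation, $A_2$ describes linear heat transfer, and $E$ is constant. Since the input is unconstrained, we extend the fourth power to all of $\mathbb R$ by setting $\Psi(T):=\mathrm{col}(T_i|T_i|^3)$.

The controller of [1] is (2) with $\psi_i$ and $p_i$ positive multiples of $\Psi_i(T)-\Psi_i(T^*)$. Its stability proof assumes that

$$A_2^\top P\,\mathrm{diag}\{T_i^3\}+\mathrm{diag}\{T_i^3\}PA_2$$

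is negative semidefinite for $T\ge0$, where $P$ is diagonal and positive definite. Taking $T$ on a coordinate axis shows that this forces $A_2$ to be diagonal. Conduction between zones is thus excluded. The following assumption allows it.

**Assumption 4.** $A_1$ and $A_2$ are Metzler, $A_1+A_2$ is Hurwitz, and there is a vector of heat capacities $c>0$ with $c^\top A_1\le0$ and $c^\top A_2\le0$.

### B. Regulation with radiation and conduction

**Corollary 1.** Let (20) satisfy Assumption 4 and let $T^*$ be assignable. For any $m$ and all positive gains, the relay PI (19) makes $(T^*,u^*)$ globally asymptotically stable.

*Proof.* Only Assumption 1(iii) needs checking. For a nonempty index set $S$,

$$\sum_{i\in S}c_if_i(T)=\text{const}+\sum_j\big[v_j\Psi_j(T)+v_j'T_j\big],$$

where $v_j,v_j'\le0$ for $j\in S$ and $v_j,v_j'\ge0$ otherwise. Principal submatrices of a Hurwitz Metzler matrix are nonsingular, so $v_j+v_j'<0$ for some $j\in S$.

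If $T\ne\hat T$, we may assume that $S=\{i:T_i>\hat T_i\}$ is nonempty. The sum is then strictly smaller at $T$ than at $\hat T$, so $f$ is injective.

If a sequence of states is unbounded above, pass to a subsequence on which the coordinates in some $S$ tend to $+\infty$ and the others are bounded above. The sum then tends to $-\infty$. Sequences unbounded below are treated in the same way, so $f$ is proper. Its image is open and closed, and $f$ is onto. Lemma 2 with $\sigma=\mathrm{sign}$ completes the proof. ∎

### C. Oscillations under smooth PI control

**Proposition 3.** Let $m=2$, and let the set-points $T_1^*\neq T_2^*$ be positive. Let (2) satisfy Assumption 3, with $\psi_i$ of class $C^2$ near zero and $\psi_i'(0)>0$. Then there is a four-zone process (20) with the following properties.

(i) Assumption 4 holds, and both $\mathrm{diag}\{c_i\}A_1$ and $\mathrm{diag}\{c_i\}A_2$ are symmetric and negative definite.

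(ii) The set-points are the actuated part of an assignable $T^*>0$.

(iii) The closed loop has a nonconstant periodic solution with positive temperatures.

*Proof.* For positive constants $b,\Theta_i,\kappa_i$, define near $s=0$

$$a_i(s)=(T_i^*+s)^4-T_i^{*4},\qquad g_i(s)=a_i(s)+bs,$$

$$h_i^{-1}(s)=\kappa_i\big[(\Theta_i^4+a_i(s))^{1/4}-\Theta_i\big],$$

and extend these functions to characteristics. We look for a synchronous family of small amplitude that satisfies (18). By (8), the constants $\kappa_i$ can be used to make both periods equal to $2\pi$.

*Step 1: choice of $b$ and $\Theta_i$.* Express $h_i^{-1}(s)$ and $\psi_i(s)$ as functions of $v=g_i(s)$. Up to positive factors they are

$$Q_i=v+\alpha_iv^2+o(v^2),\qquad P_i=v+\beta_iv^2+o(v^2).$$

With $\Gamma_i:=4T_i^{*3}+b$, the coefficients are

$$\alpha_i=\frac{3(1-T_i^{*4}/\Theta_i^4)}{2T_i^*\Gamma_i}-\frac{6T_i^{*2}}{\Gamma_i^2},\qquad\beta_i=\frac{\psi_i''(0)}{2\psi_i'(0)\Gamma_i}-\frac{6T_i^{*2}}{\Gamma_i^2}.$$

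As rational functions of $b$, $\beta_1$ and $\beta_2$ have double poles at different points. So we can fix $b>0$ with $\beta_1\ne\beta_2$. As $\Theta_i$ varies, $\alpha_i$ covers a half-line unbounded below, so $\alpha_1-\alpha_2$ takes every real value. Choose the $\Theta_i$ so that

$$\alpha_1-\alpha_2=\tfrac12(\beta_1-\beta_2).\tag{21}$$

*Step 2: the waveforms.* Let $v_i(\tau):=g_i(y_i^0(\tau+\pi))$, and let $r_i$ be its maximum. Equation (7) reads $d^2Q_i/d\tau^2=-\varpi_iP_i$ for some constant $\varpi_i>0$. The least period is $2\pi$. Hence, as $r_i\to0$, we have $\varpi_i\to1$ and $v_i=r_i\cos\tau+o(r_i)$ uniformly.

The cosine coefficients satisfy $k^2Q_{i,k}=\varpi_iP_{i,k}$. In particular $P_{i,0}=0$, and for $k\ge2$

$$v_{i,k}=\frac{\varpi_i\beta_i-k^2\alpha_i}{k^2-\varpi_i}\,(v_i^2)_k+o(r_i^2).$$

The remainder is $o(r_i^2)$ in the $\ell_2$ norm over $k$, because the multipliers $k^2/(k^2-\varpi_i)$ are bounded. Since $v_i^2=\frac12r_i^2(1+\cos2\tau)+o(r_i^2)$,

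$$v_{i,2}=\tfrac16(\beta_i-4\alpha_i)r_i^2+o(r_i^2),\qquad P_{i,2}=\tfrac23(\beta_i-\alpha_i)r_i^2+o(r_i^2).$$

The coefficients with $k\ge3$ are $o(r_i^2)$ in $\ell_2$, and both $v_{i,1}$ and $P_{i,1}$ equal $r_i+o(r_i)$. Parseval's identity gives

$$M_{ij}=\pi\frac{\psi_i'(0)}{\Gamma_i}P_{i,1}v_{j,1}\Big[1+\frac{r_ir_j}{9}(\beta_i-\alpha_i)(\beta_j-4\alpha_j)+o(r_ir_j)\Big].\tag{22}$$

*Step 3: balancing the amplitudes.* By (22),

$$\frac{M_{12}}{M_{11}}=\frac{r_2}{r_1}(1+o(1)),\qquad\frac{M_{21}}{M_{22}}=\frac{r_1}{r_2}(1+o(1)).$$

For each small $r_1$, continuity gives $r_2\in[r_1/2,2r_1]$ at which these two ratios are equal. Then $r_2/r_1\to1$ as $r_1\to0$. By (21) and (22), their product is

$$\frac{M_{12}M_{21}}{M_{11}M_{22}}=1+\frac{r_1^2}{18}(\beta_1-\beta_2)^2+o(r_1^2).$$

For small $r_1$ this exceeds one. So both ratios exceed one, which is (18).

*Step 4: the process.* Apply Lemma 3(i) with $w_{12}=1$ and $\chi=1$. Take $r_1$ and $\varrho$ so small that the periodic solution stays where the local formulas for $a_i,g_i,h_i$ hold. Put

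$$T_i=T_i^*+e_i,\qquad T_{2+i}=\Theta_i+\omega_i^2q_i/\kappa_i,\qquad T_{2+i}^*=\Theta_i.$$

These temperatures are positive, and $a_i(y_i)=T_{2+i}^4-\Theta_i^4$. Write $\tilde T:=T-T^*$ and $g_i=\tilde\Psi_i+b\tilde T_i$, and set $c_1=c_2=1$ and $c_{2+i}=N^2\kappa_i/\omega_i^2$. Along the periodic solution, (10) becomes

$$\begin{aligned}\dot T_i&=N^2(\tilde\Psi_{2+i}-\tilde\Psi_i)+N\varepsilon\big[g_{3-i}-(1+\lambda_i)g_i\big]+u_i,\\ c_{2+i}\dot T_{2+i}&=N^2(\tilde\Psi_i-\tilde\Psi_{2+i})-\kappa_i\omega_i^{-2}\tilde T_{2+i},\end{aligned}$$

for $i=1,2$. This is (20) with $E=-A_1\Psi(T^*)-A_2T^*$.

Each matrix $-\mathrm{diag}\{c_i\}A_k$ is a symmetric graph Laplacian plus diagonal losses, with a positive loss in every connected component. It is therefore positive definite. This proves (i), and (ii) holds with $u^*=0$. ∎

Proposition 3 covers the linear PI and the controller of [1]. For the latter, $\beta_i=3b/(2T_i^*\Gamma_i^2)$, which is strictly decreasing in $T_i^*$. So *every* $b>0$ can be used: conduction between the two heated zones may be arbitrarily weak compared with radiation. At $b=0$ both $\beta_i$ vanish and the construction stops, in agreement with [1].

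## VII. CONCLUDING REMARKS

For the compartmental networks of Assumption 1, robust PI control does not require knowledge of the storage function. With two or more decentralized loops satisfying Assumption 3, dispensing with that knowledge leaves exactly one choice of integrand, the relay (15), while the proportional term and the gains remain free. Coupled $C^1$ controllers with nonsingular integral gain cannot replace it.

The counterexamples depend on the controller and contain large unmeasured capacities. They do not exclude smooth PIs tuned from known bounds on the plant. We have not determined whether the periodic orbits can be attracting, and we have not classified coupled integrands that are nonsmooth or have a singular Jacobian.
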